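# Optimal Bootstrapped Representations Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of temporal difference (TD) learning depends on the features it is given. Le Lan et al. (2023) asked which $d$ features minimize the policy evaluation error averaged over reward functions. For Monte Carlo and residual algorithms they found the answer in a singular value decomposition, but for TD they obtained only an optimization problem. In this paper, we show that this problem is NP-hard at every fixed discount factor $\gamma$, even on-policy and with known dynamics. For fixed $\gamma$ close to one, it is NP-hard to approximate within a factor $(1-\gamma)^{-c}$, where $c>0$ is a constant. Monte Carlo features attain the factor $(1-\gamma)^{-1}$, so the best efficient approximation ratio is polynomial in the horizon. The lower bound holds for chains arbitrarily close to reversible. By a reduction from Unique Games, it also holds for learners allowed $(4/3-\varepsilon)d$ features, whereas $2d$ spectral features are nearly optimal on the same chains. Thus no efficient choice of cumulants and auxiliary loss can guarantee near-optimal TD features at the original feature budget.

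## 1 Introduction

Auxiliary tasks are used in reinforcement learning to build features on which a value function is later fitted. To judge such a task, one needs to know which features it ought to produce. Le Lan et al. (2023) proposed a natural target, the *$l_1$-ball optimal representation*, which minimizes the value error averaged over an unknown reward.

This target depends on the downstream algorithm. For Monte Carlo (MC) regression it consists of the top singular vectors of the successor representation, and a suitable auxiliary task learns it. For TD learning, Le Lan et al. identified the optimum $\Phi^*_{\mathrm{TD}}$ when the transition matrix is symmetric. Otherwise they observed that both singular vectors and invariant subspaces can miss it. One might hope that another decomposition, or better cumulants, would complete the picture.

We show that this hope fails. Computing $\Phi^*_{\mathrm{TD}}$ is NP-hard at every discount factor. At long horizons, an efficient learner cannot even come within a fixed power of the horizon of its error, and a moderate surplus of features does not help (Section 3). Simple upper bounds show that the approximation ratio is indeed polynomial in the horizon, and that on nearly reversible chains the obstruction disappears once the number of features is doubled (Section 3.2).

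The lower bound comes from a family of environments in which allocating features amounts to choosing a vertex cover (Section 4). The main difficulty is that features are arbitrary real vectors, so they need not respect the combinatorial structure of the environment.

## 2 Background

We consider a fixed policy with transition matrix $P$ on $S$ states, a discount factor $\gamma\in(0,1)$ and the horizon $H=1/(1-\gamma)$. Throughout, $P$ is doubly stochastic and states are weighted uniformly, so learning is on-policy. Lower bounds in this case also apply to the general problem. We write
$$L=I-\gamma P,\qquad \Psi=L^{-1},$$
so that $\Psi$ is the successor representation. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Since $\|P\|=1$, we have $x^\top Lx\ge\|x\|^2/H$.

### 2.1 Representations for Policy Evaluation

A representation with $d$ features is a matrix $\Phi\in\mathbb R^{S\times d}$ of rank $d$. Given a reward $r_\pi$, linear TD converges to $\Phi(\Phi^\top L\Phi)^{-1}\Phi^\top r_\pi$ (Tsitsiklis and Van Roy, 1997). When $r_\pi$ is uniform on the $l_1$-ball, the expected squared error is proportional to
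$$J(\Phi)=\big\|\Psi-\Phi(\Phi^\top L\Phi)^{-1}\Phi^\top\big\|_F^2$$
(Le Lan et al., 2023, Lemma 2). We write $\mathrm{OPT}_d=J(\Phi^*_{\mathrm{TD}})$ for the minimum over representations with $d$ features. The following standard identity will be useful.

**Lemma 1 (Error matrix).** *Suppose that $x^\top Ax\ge\mu\|x\|^2$ for all $x$, with $\mu>0$. Define*
$$\mathcal E_A(\Phi)=A^{-1}-\Phi(\Phi^\top A\Phi)^{-1}\Phi^\top .$$
*Both terms have norm at most $1/\mu$. If the columns of $Y$ form a basis of $\operatorname{span}(\Phi)^\perp$, then*
$$\mathcal E_A(\Phi)=A^{-1}Y(Y^\top A^{-1}Y)^{-1}Y^\top A^{-1}.$$

We measure irreversibility by the usual sector condition.

**Definition 1 ($\kappa$-reversible chain).** The matrix $P$ is *$\kappa$-reversible* if, for all $x,y$,
$$|x^\top(P-P^\top)y|\le2\kappa\sqrt{x^\top(I-P)x}\,\sqrt{y^\top(I-P)y}.$$

Symmetric matrices correspond to $\kappa=0$.

### 2.2 Vertex Cover

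Let $\tau$ be the minimum size of a vertex cover in a graph with $N$ vertices. We use three known results.

* **(V1)** For some constant $\Delta$, approximating $\tau$ within $1.15$ on graphs of maximum degree $\Delta$ is NP-hard (Clementi and Trevisan, 1999).
* **(V2)** For each $\delta>0$ there is a $\Delta$ such that approximating $\tau$ within $2-\delta$ on graphs of maximum degree $\Delta$ is Unique-Games-hard (Austrin et al., 2011). Here we allow randomized reductions.
* **(V3)** In polynomial time one can find an integer $j\ge0$ and an induced subgraph, with $N'$ vertices and cover number $\tau'\ge N'/2$, such that $\tau=j+\tau'$ (Nemhauser and Trotter, 1975).

Algorithms receive and return rational matrices. Reductions to search problems may call the algorithm polynomially many times.

## 3 The Complexity of Optimal TD Representations

We begin with exact optimization, which is hard however short the horizon.

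**Theorem 1 (Exact optimization).** *Fix a rational $\gamma\in(0,1)$. Given a doubly stochastic $P$ with positive entries, an integer $d$ and a rational $b$, it is NP-hard to decide whether $\mathrm{OPT}_d\le b$.*

The proof, in Appendix B, encodes a maximum cut in a small perturbation of the uniform chain. All reasonable representations of that chain have almost the same error, so Theorem 1 leaves room for good approximations. Our main result excludes them.

**Theorem 2 (Approximation with extra features).** *Fix $1\le\rho<4/3$ and $\kappa>0$. There are $c>0$ and $\gamma_0<1$ such that, for every fixed rational $\gamma\in(\gamma_0,1)$, the following problem is Unique-Games-hard.*

*Given an integer $d$ and a $\kappa$-reversible doubly stochastic $P$ with positive entries, find $\Phi$ with at most $\rho d$ features such that*
$$J(\Phi)\le H^{c}\,\mathrm{OPT}_d .$$

*For $\rho\le1.04$, the same statement holds with NP-hardness under deterministic reductions.*

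A proof of the Unique Games Conjecture has recently been posted (OpenAI, 2026). Given that result, the problem is NP-hard under randomized reductions for every $\rho<4/3$. The case $\rho\le1.04$ does not rely on it.

The discount factor in Theorem 2 does not grow with the instance, and the exponent $c$ depends only on $\rho$. We prove the theorem in Section 4.

### 3.1 Better Cumulants Do Not Help

Le Lan et al. (2023) investigate which cumulant matrices $G$ should be used for the auxiliary values $\Psi G$. Ideal cumulants for TD always exist: the $d$ columns of $G=L\Phi^*_{\mathrm{TD}}$ have exactly the optimal features as their value functions.

The obstacle is finding them. Choosing cumulants and then training for polynomial time is itself an algorithm that outputs features. Theorem 2 therefore applies to every such procedure, whether the cumulants are fixed or adaptive, whatever loss is used, and even if $P$ is known exactly.

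### 3.2 What Efficient Features Can Achieve

Two upper bounds delimit Theorem 2. The first is a direct consequence of the classical TD error bound.

**Proposition 1 (Spectral representations).**

1. *The top $d$ left singular vectors of $\Psi$ satisfy $J\le(1-\gamma^2)^{-1}\mathrm{OPT}_d\le H\,\mathrm{OPT}_d$.*
2. *Let $P$ be $\kappa$-reversible and let $F$ contain the top $d$ eigenvectors of $P+P^\top$. Any basis of $\operatorname{span}(\Psi F,\Psi^\top F)$ has at most $2d$ features and satisfies $J\le(1+\kappa^2)^2\,\mathrm{OPT}_d$.*

The proof is in Appendix B. Table 1 collects the results.

| Chains | Features | Error relative to $\mathrm{OPT}_d$ | Status |
|---|---|---|---|
| Symmetric | $d$ | $1$ | Eigenvectors (Le Lan et al., 2023) |
| Doubly stochastic | $d$ | $1$ | NP-hard for every $\gamma$ |
| Doubly stochastic | $d$ | $H$ | MC features |
| $\kappa$-reversible | $1.04\,d$ | $H^c$ | NP-hard |
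| $\kappa$-reversible | $(4/3-\varepsilon)d$ | $H^{c(\varepsilon)}$ | Unique-Games-hard |
| $\kappa$-reversible | $2d$ | $(1+\kappa^2)^2$ | Spectral features |

*Table 1: Finding features for TD policy evaluation. The two inapproximability rows hold for every $\kappa>0$ and all sufficiently large fixed $H$.*

## 4 A Hard Family of Environments

Our environments contain a large and a small cluster of states for each vertex of a graph. Informally, a pair of clusters can share one feature at a cost proportional to the product of their sizes. We make this product the same for all pairs, but let the ratio of the sizes depend on a *level*. If two adjacent pairs both use a single feature, bootstrapping couples the large cluster of one to the small cluster of the other, at a much higher cost. The pairs that receive two features should therefore form a vertex cover.

A fixed horizon allows only a constant number of levels, and features can mix the many vertices within a level. We first replace the graph by one on which such mixing gains almost nothing.

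**Lemma 2 (Layered graphs).** *For every $\Delta\ge1$ and $\varepsilon>0$ there are integers $\ell,r$ with the following property. Let $\mathcal G$ have $N$ vertices, degrees at most $\Delta$ and cover number $\tau$. Given $n_0$, one can construct in time $\operatorname{poly}(N,n_0)$ a graph with degrees at most $r$ on $n\ge n_0$ vertices, split into $\ell$ levels, where $N$ divides $n$. Let $Z$ be its adjacency matrix and let $R=I-Z/(4r)$.*

1. *The new graph has an independent set of size $(1-\tau/N)n$.*
2. *Let $\Pi$ be symmetric and block diagonal with respect to the levels, with $\|\Pi\|\le C_0$. Let $K_0\succeq0$ and $0\preceq T\preceq I$. If*
$$\|\Pi-\Pi R\Pi-K_0\|_F\le\eta\sqrt n,\qquad \|\Pi RT-T\|_F\le\eta\sqrt n,$$
*then $\operatorname{tr}T\le(1-\tau/N+\varepsilon/2+C\eta)n$, where $C$ depends only on $\Delta,\varepsilon,C_0$.*

The coordinate projection onto an independent set, used as both $\Pi$ and $T$, satisfies these conditions with $K_0=0$ and $\eta=0$. The lemma says that general matrices do little better.

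We now define the chain. Fix a rational $0<\beta\le\min(\kappa,1)/72$ and apply Lemma 2 with $n_0=\lceil16H^2\rceil$. Set
$$t=\big\lfloor(H/4)^{1/(2\ell)}\big\rfloor,\qquad \Theta=t^{2\ell},$$
with $H$ large enough that $t\ge2$. A vertex on level $a\in\{1,\dots,\ell\}$ receives a large cluster of $t^{\ell+a}$ states and a small cluster of $t^{\ell-a}$ states. Let $m\in\mathbb R^{2n}$ list the sizes, large clusters first, and let $D=\operatorname{diag}(m)$. Define
$$A_0=\begin{pmatrix}I&-\beta I\\0&R\end{pmatrix},\qquad f=A_0\mathbf 1-\frac mH,\qquad g=A_0^\top\mathbf 1-\frac mH,$$
$$A=A_0-\frac{fg^\top}{\mathbf 1^\top f},\qquad F=\frac{D-A}{\gamma}.$$
A state in cluster $i$ moves to each state in cluster $j$ with probability $F_{ij}/(m_im_j)$.

**Proposition 2 (Feature counts encode vertex covers).** *Fix $\Delta,\varepsilon,\kappa$, and let $c=1/(4\ell)$ and $b=9n\Theta$. There is $\gamma_0<1$, independent of $\mathcal G$, such that the following hold for $\gamma\in(\gamma_0,1)$.*

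1. *$P$ is doubly stochastic and $\kappa$-reversible, has positive entries, and has at most $2n\Theta$ states.*
2. *For $d=(1+\tau/N)n$, we have $\mathrm{OPT}_d\le b$.*
3. *Every $\Phi$ with $J(\Phi)\le H^cb$ has at least $(1+\tau/N-\varepsilon)n$ features.*

Both statements are proved in Appendix C.

*Proof of Theorem 2.* Suppose that an algorithm has the stated guarantee. We use it to approximate $\tau$, and by (V3) we may assume that $\tau\ge N/2$.

Construct $P$ and run the algorithm with $d=(1+j/N)n$ for $j=0,\dots,N$. Among the outputs with $J\le H^cb$, let $d^*$ be the smallest number of features. By Proposition 2, the run with $j=\tau$ gives such an output, and
$$(1+\tau/N-\varepsilon)n\le d^*\le\rho(1+\tau/N)n .$$
Thus $\hat\tau=N(d^*/n-1+\varepsilon)$ satisfies
$$\tau\le\hat\tau\le\rho\tau+(\rho-1+\varepsilon)N\le(3\rho-2+2\varepsilon)\tau .$$
For small $\varepsilon$, the last factor is below $2$ if $\rho<4/3$, and below $1.15$ if $\rho\le1.04$. Choosing $\Delta$ from (V2) or (V1), respectively, completes the proof. ∎

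## 5 Related Work

**Optimal representations.** The objective $J$ is due to Le Lan et al. (2023), following work on optimal features for value regression by Bellemare et al. (2019). Tang and Munos (2023) and Voelcker et al. (2024) analyse the features produced by particular TD and self-predictive learning rules. Our lower bounds apply to every efficient rule. We know of no earlier hardness result for $J$.

**TD approximation error.** For given features, the TD solution is an oblique projection (Scherrer, 2010). Its error relative to the best fit is studied by Tsitsiklis and Van Roy (1997), Mou et al. (2020) and Amortila et al. (2023). The lower bounds in this literature are statistical and keep the features fixed. Here the model is known and the features are free.

**Hardness of low-rank problems.** Weighted low-rank approximation is NP-hard (Gillis and Glineur, 2011), as is general quadratic optimization over subspaces (Lai et al., 2024). Our objective is an unweighted Frobenius error, and its hardness comes from requiring the approximant to be a TD fixed point. The conditions in Lemma 2 resemble a block version of factor analysis, which Tunçel et al. (2022) proved NP-hard. A fixed discount factor requires a constant number of blocks and tolerance to a constant normalized error, so we use a different reduction.

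**Techniques.** Averaging matrices over an expanding set of group elements is the standard route to quantum expanders (Harrow, 2008). We use Grothendieck's inequality as in Alon and Naor (2006). The cutoff identity in Appendix C is the discrete IMS localization formula.

## 6 Conclusion

We have shown that the optimal representation for TD learning, unlike its Monte Carlo and residual counterparts, cannot be computed efficiently unless $\mathrm P=\mathrm{NP}$. Under the same assumption, the best efficient approximation ratio is $H^{\Theta(1)}$. Arbitrarily weak irreversibility is enough to cause this.

These are worst-case results, and our exponent $c$ is very small. The optimal exponent remains open. So does the exact feature surplus, between $4/3$ and $2$, at which nearly reversible chains become tractable.

## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*

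Amortila, P., Jiang, N., and Szepesvári, C. (2023). The optimal approximation factors in misspecified off-policy value function estimation. arXiv:2307.13332.

Austrin, P., Khot, S., and Safra, M. (2011). Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 7:27–43.

Bellemare, M. G. et al. (2019). A geometric perspective on optimal representations for reinforcement learning. *NeurIPS*.

Clementi, A. and Trevisan, L. (1999). Improved non-approximability results for minimum vertex cover with density constraints. *Theoret. Comput. Sci.*

Ershov, M. and Jaikin-Zapirain, A. (2010). Property (T) for noncommutative universal lattices. *Invent. Math.* arXiv:0809.4095.

Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*

Harrow, A. W. (2008). Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.*

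Lai, Z., Lim, L.-H., and Ye, K. (2024). Grassmannian optimization is NP-hard. Preprint.

Le Lan, C., Tu, S., Rowland, M., Harutyunyan, A., Agarwal, R., Bellemare, M. G., and Dabney, W. (2023). Bootstrapped representations in reinforcement learning. *ICML*. arXiv:2306.10171.

Lubotzky, A., Phillips, R., and Sarnak, P. (1988). Ramanujan graphs. *Combinatorica*.

Mou, W., Pananjady, A., and Wainwright, M. J. (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

Nemhauser, G. L. and Trotter, L. E. (1975). Vertex packings: structural properties and algorithms. *Math. Programming*.

OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

Scherrer, B. (2010). Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*.

Tang, Y. and Munos, R. (2023). Towards a better understanding of representation dynamics under TD-learning. arXiv:2305.18491.

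Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*.

Tunçel, L., Vavasis, S. A., and Xu, J. (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

Voelcker, C., Kastner, T., Gilitschenski, I., and Farahmand, A. (2024). When does self-prediction help? Understanding auxiliary tasks in reinforcement learning. arXiv:2406.17718.

## A Proofs for Section 2

*Proof of Lemma 1.* The matrix $\mathcal E_A(\Phi)$ depends only on $\operatorname{span}(\Phi)$, so take $\Phi$ orthonormal. Then $A$ and $\Phi^\top A\Phi$ both have symmetric part at least $\mu I$, which gives the norm bounds.

The symmetric part of $A^{-1}$ is also positive definite, so $Y^\top A^{-1}Y$ is invertible. Both sides of the claimed identity map $A\Phi$ to $0$ and $Y$ to $A^{-1}Y$. The columns of $[A\Phi,\,Y]$ form a basis, because $\Phi^\top A\Phi$ is invertible and $\Phi^\top Y=0$. ∎

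## B Proofs for Section 3

### B.1 Proof of Theorem 1

We reduce from Max-Cut. Add isolated vertices until at least half of the $N$ vertices are isolated and $S=2N+1$ is a perfect square. Then $N$ is even, and the maximum cut value $\omega$ is attained by a bisection. In this proof, $O(\cdot)$ hides factors polynomial in $N$, and $\delta$ is a sufficiently small inverse polynomial in $N$.

**Step 1: A problem over projections.** Let $\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Put $W_{ij}=|i-j|$ if $ij$ is an edge and $W_{ij}=0$ otherwise. Define
$$K=\operatorname{diag}(1,\dots,N)\otimes\Omega,\qquad M=\delta\,W\otimes I_2,$$
$$h(\Pi)=\operatorname{tr}(M\Pi)-\|K\Pi-\Pi K\|_F^2 .$$
We claim that, over orthogonal projections of rank $N$ in $\mathbb R^{2N}$,
$$\max h=\delta^2\omega+O(\delta^3).\tag{1}$$

Write each $2\times2$ block as $\Pi_{ij}=a_{ij}I+b_{ij}\Omega+C_{ij}$, with $C_{ij}$ symmetric and traceless. Then
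$$(K\Pi-\Pi K)_{ij}=(i-j)\,\Omega(a_{ij}I+b_{ij}\Omega)+(i+j)\,\Omega C_{ij},$$
and the three components are orthogonal. Since $b_{ii}=0$,
$$\|K\Pi-\Pi K\|_F\ge\|\Pi-\operatorname{diag}(a_{ii})\otimes I_2\|_F .$$

For a set $U$ of $N/2$ vertices, let $\Pi_U$ project onto the corresponding blocks. Since $h(\Pi_U)=0$, a maximizer has $h\ge0$. The diagonal blocks of $M$ vanish, so the last inequality gives $\|K\Pi-\Pi K\|_F\le\|M\|_F=O(\delta)$ at a maximizer. Hence $\Pi=\Pi_U+O(\delta)$ for some such $U$.

The identity $\Pi^2=\Pi$ now gives $a_{ij}=O(\delta^2)$ for distinct $i,j$ on the same side of $U$. Each cut edge contributes at most
$$4\delta|i-j|a_{ij}-4(i-j)^2a_{ij}^2\le\delta^2$$
to $h$, which proves the upper bound in (1).

Conversely, take an optimal bisection $U$. For every cut edge $ij$, add $\delta I_2/(2|i-j|)$ to blocks $(i,j)$ and $(j,i)$ of $\Pi_U$. The result is within $O(\delta^2)$ of a rank-$N$ projection, which attains (1).

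**Step 2: The chain.** Let $e=\mathbf 1/\sqrt S$. Since $S$ is a square, a Householder reflection gives a rational orthonormal basis of $e^\perp$. Use it to regard $K$ and $M$ as operators on $e^\perp$, extended by zero on $e$. With $\theta=\delta^3$, put
$$\Psi_0=I+(H-1)ee^\top,\qquad B=\tfrac14M-\tfrac12K^\top K,\qquad \Psi=\Psi_0+\theta K+\theta^2B .$$
The matrix $P=(I-\Psi^{-1})/\gamma=ee^\top+O(\theta)$ is rational, positive and doubly stochastic. Let $d=N+1$.

Let $Q$ be the orthogonal projection onto $\operatorname{span}(\Phi)$, and split $\Psi$ into blocks along this subspace and its complement. Lemma 1 gives
$$J(\Phi)=\|\Psi\|_F^2-\|Q\Psi Q\|_F^2+\|\Psi_{12}\Psi_{22}^{-1}\Psi_{21}\|_F^2 .\tag{2}$$
The last term is $O(\theta^4)$ when $Qe=e$. Symmetric and skew-symmetric matrices are orthogonal, so with $s=\|Qe\|^2$,
$$\|Q\Psi Q\|_F^2=d+2(H-1)s+(H-1)^2s^2+\theta^2\big(\|QKQ\|_F^2+2\operatorname{tr}(Q\Psi_0QB)\big)+O(\theta^4).$$

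Comparison with any subspace containing $e$ shows that an optimizer has $1-s=O(\theta^2)$. Its projection is therefore $ee^\top+\Pi+O(\theta)$, for a rank-$N$ projection $\Pi$ on $e^\perp$. At $Q=ee^\top+\Pi$ the coefficient of $\theta^2$ equals $h(\Pi)/2$, because
$$\|\Pi K\Pi\|_F^2=\operatorname{tr}(\Pi K^\top K)-\tfrac12\|K\Pi-\Pi K\|_F^2 .$$
For a lower bound on $\mathrm{OPT}_d$, drop the last term of (2) and use $s\le1$. For an upper bound, take $Q=ee^\top+\Pi$ with $\Pi$ maximizing $h$. Together with (1), these give
$$\mathrm{OPT}_d=\|\Psi\|_F^2-N-H^2-\tfrac12\delta^8\omega+O(\delta^9).$$
Thresholding $\mathrm{OPT}_d$ therefore decides Max-Cut. ∎

### B.2 Proof of Proposition 1

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Psi$. The TD approximant has rank $d$, so $\mathrm{OPT}_d\ge\sum_{i>d}\sigma_i^2$.

**Part 1.** Let $Q$ be the orthogonal projection onto $\operatorname{span}(\Phi)$ and let $E=\mathcal E_L(\Phi)$. We have $QE=\gamma QPE$ and $(I-Q)E=(I-Q)\Psi$. Hence $J\le\gamma^2J+\|(I-Q)\Psi\|_F^2$. For the top singular vectors, the last term is $\sum_{i>d}\sigma_i^2$.

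**Part 2.** Let $\Sigma=(L+L^\top)/2$ have eigenvalues $\mu_1\le\mu_2\le\cdots$. The columns of $F$ are its first $d$ eigenvectors, and
$$\Psi_{\rm sym}:=\tfrac12(\Psi+\Psi^\top)=\Psi^\top\Sigma\Psi=\Psi\Sigma\Psi^\top .$$
Choose a basis $Y$ of $\operatorname{span}(\Psi F,\Psi^\top F)^\perp$ with $Y^\top\Psi_{\rm sym}Y=I$. Then $\|(Y^\top\Psi Y)^{-1}\|\le1$.

Each of $\Sigma^{1/2}\Psi Y$ and $\Sigma^{1/2}\Psi^\top Y$ has orthonormal columns orthogonal to $F$. Thus, in the Schatten 4-norm, $\|\Psi Y\|_4^4$ and $\|\Psi^\top Y\|_4^4$ are at most $\sum_{i>d}\mu_i^{-2}$. Lemma 1 and Hölder's inequality give
$$J\le\sum_{i>d}\mu_i^{-2}.$$

By $\kappa$-reversibility, $L=\Sigma^{1/2}(I+C)\Sigma^{1/2}$ with $C$ skew-symmetric and $\|C\|\le\kappa$. Therefore
$$\Psi_{\rm sym}=\Sigma^{-1/2}(I+C^\top C)^{-1}\Sigma^{-1/2}\succeq\frac{\Sigma^{-1}}{1+\kappa^2}.$$
For unit $x$ we have $\|\Psi x\|\ge x^\top\Psi_{\rm sym}x$. The min–max principle then gives $\mu_i^{-1}\le(1+\kappa^2)\sigma_i$, which proves the claim. ∎

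## C Proofs for Section 4

We use three published results.

* **Property (T)** (Ershov and Jaikin-Zapirain, 2010, Theorem 1.1; this commutative case is due to Shalom and Vaserstein). The group $\Lambda$ generated by the elementary $3\times3$ matrices over $\mathbb Z[x]$ has Kazhdan's property (T). Consequently, for each $\delta>0$ there is a list $h_1,\dots,h_k\in\Lambda$ whose average, in every unitary representation, is within $\delta$ in operator norm of the projection onto the invariant vectors. One takes all words of a sufficiently large fixed length in a finite symmetric generating set containing the identity.
* **Ramanujan graphs** (Lubotzky et al., 1988). For arbitrarily large $r$, there are $r$-regular graphs of arbitrarily large girth whose adjacency matrices have norm at most $2\sqrt r$ on $\mathbf 1^\perp$.
* **Grothendieck's inequality.** If $s^\top Bs'\le\zeta$ for all sign vectors $s,s'$, then $|\sum_{a,b}B_{ab}\langle u_a,u'_b\rangle|\le2\zeta$ for all vectors $u_a,u'_b$ in the unit ball of a real Hilbert space.

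We write $X\approx Y$ for $\|X-Y\|_F=O(\eta\sqrt n)$. Implied constants may depend on $\Delta,\varepsilon,\beta,C_0$, but never on $\mathcal G$, $n$ or $\gamma$. This relation is preserved by extracting blocks and by multiplying by matrices of bounded norm. For square matrices of size at most $n$, it implies that the traces differ by $O(\eta n)$.

### C.1 Proof of Lemma 2

Let $\alpha=N-\tau$ be the independence number of $\mathcal G$. Set $\delta=\varepsilon/(20\Delta)$ and take $h_1,\dots,h_k$ from property (T). Choose a Ramanujan graph $\Gamma$ on $\{1,\dots,\ell\}$ with
$$14k^2/\sqrt r\le\delta,\qquad \operatorname{girth}(\Gamma)>2r,\qquad \ell\ge k^2 .$$
These objects depend only on $\Delta$ and $\varepsilon$.

**Step 1: A single level.** Let $p$ be the least prime that is at least $\max(N,n_0,\Delta,3/\delta^2)$. Identify the vertices of $\mathcal G$ with distinct elements of $\mathbb F_p$. Over each vertex place a *fibre*, a copy of the projective plane over $\mathbb F_p$, with $q=p^2+p+1$ points. There are $w=Nq$ points in total.

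An element of $\Lambda$ acts on the fibre over $v$ by evaluation at $x=v$. By polynomial interpolation, the image of $\Lambda$ is all of $\mathrm{SL}_3(\mathbb F_p)^N$. Each factor acts 2-transitively on its fibre. The orbits on ordered pairs of points are therefore the diagonal of each fibre, the off-diagonal pairs of each fibre, and the products of two distinct fibres.

Let $O_i$ be the $w\times w$ permutation matrix of $h_i$. For $0\preceq X\preceq I$, put $X'=\frac1k\sum_iO_iXO_i^\top$, and let $\bar X$ be obtained by averaging the entries of $X$ over each orbit. Property (T), applied to conjugation, gives $\|X'-\bar X\|_F\le\delta\sqrt w$.

The diagonal part $D_x$ of $\bar X$ has a constant value $x_v\in[0,1]$ on fibre $v$, and $q\sum_vx_v=\operatorname{tr}X$. The entries between distinct fibres have squared sum
$$\sum_{v\ne v'}\big(\mathbf 1_v^\top X\mathbf 1_{v'}/q\big)^2\le N,$$
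since the terms are squared entries of an $N\times N$ contraction. Off-diagonal entries within a fibre have magnitude at most $1/(q-1)$, and contribute at most $2N$. As $3N\le\delta^2w$, we obtain
$$\|X'-D_x\|_F\le2\delta\sqrt w.\tag{3}$$

Orient the edges of $\mathcal G$. Choose a partial permutation matrix $M$ which, for each edge $v\to v'$, matches $\lfloor q/\Delta\rfloor$ rows in fibre $v$ to columns in fibre $v'$, and has no other nonzero entries. Then
$$\operatorname{tr}(D_xMD_xM^\top)\ge\frac q{2\Delta}\sum_{v\to v'}x_vx_{v'}\ge\frac q{2\Delta}\Big(\sum_vx_v-\alpha\Big).$$
For the last inequality, keep each $v$ independently with probability $x_v$ and delete one endpoint of every surviving edge, which leaves an independent set.

Put $M_{ij}=O_i^\top MO_j$ and
$$\mathcal Q(X)=\frac1{k^2}\sum_{i,j}\operatorname{tr}(XM_{ij}XM_{ij}^\top)=\operatorname{tr}(X'MX'M^\top).$$
By (3), $\mathcal Q(X)$ is within $4\delta w$ of $\operatorname{tr}(D_xMD_xM^\top)$. Hence
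$$\frac{\operatorname{tr}X}{w}\le\frac\alpha N+2\Delta\Big(\frac{\mathcal Q(X)}w+4\delta\Big).\tag{4}$$

**Step 2: Connecting the levels.** Give each edge of $\Gamma$ an independent uniform orientation and label $(i,j)\in\{1,\dots,k\}^2$. Let $B^{ij}$ be the directed adjacency matrix of the edges with label $(i,j)$.

For fixed sign vectors, $s^\top B^{ij}s'$ is a sum of $\ell r/2$ independent variables in $[-1,1]$. By Hoeffding's inequality, it exceeds its mean by $2\ell\sqrt r$ with probability at most $e^{-4\ell}$. The mean of $B^{ij}$ is the adjacency matrix of $\Gamma$ divided by $2k^2$. Since $k^24^\ell e^{-4\ell}<1$, the spectral bound for $\Gamma$ shows that some labelling satisfies
$$s^\top\Big(B^{ij}-\frac r{2k^2\ell}\mathbf 1\mathbf 1^\top\Big)s'\le3\ell\sqrt r\tag{5}$$
for all labels and sign vectors. Fix this labelling, which does not depend on $\mathcal G$.

The new graph has $\ell$ levels of $w$ points, so $n=\ell w$. For an edge $a\to b$ with label $(i,j)$, set $Z_{ab}=M_{ij}$ and $Z_{ba}=M_{ij}^\top$. All other blocks vanish. Degrees are at most $r$, and adjacent points lie over adjacent vertices of $\mathcal G$. The points over a maximum independent set thus give part 1.

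Now let $0\preceq X_a\preceq I$ for each level, and put $X=\frac1\ell\sum_aX_a$. Apply Grothendieck's inequality to (5), with the vectors $X_a/\sqrt w$ and $M_{ij}X_bM_{ij}^\top/\sqrt w$. Summing over labels and dividing by the number $\ell r/2$ of edges gives
$$\mathcal Q(X)\le\mathbb E_{ab}\operatorname{tr}(X_aZ_{ab}X_bZ_{ba})+\frac{12k^2w}{\sqrt r},\tag{6}$$
where $ab$ is a uniform edge of $\Gamma$.

**Step 3: Localization.** Take $\Pi,K_0,T$ as in part 2. Put $\lambda=1/(4r)$, $K=\Pi-\Pi R\Pi$ and $Y=RT$. Then
$$K\approx K_0,\qquad \Pi Y\approx T,\qquad KY=(I-\Pi R)\Pi RT\approx0,$$
and $K_{ef}=\lambda\Pi_{ee}Z_{ef}\Pi_{ff}$ for distinct levels $e,f$.

Fix an edge $ab$ of $\Gamma$. Measuring distances in $\Gamma$ with this edge deleted, define
$$\chi_e=\max\{0,\,1-\operatorname{dist}(a,e)/r\},\qquad \chi'_e=\max\{0,\,1-\operatorname{dist}(b,e)/r\}.$$
Since the girth exceeds $2r$, the supports of $\chi$ and $\chi'$ are disjoint and $ab$ is the only edge between them. Let $U,U'$ be the $n\times w$ matrices with blocks $U_e=\chi_eY_{ea}$ and $U'_e=\chi'_eY_{eb}$. Then
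$$U^\top KU'=Y_{aa}^\top K_{ab}Y_{bb}\approx\lambda T_{aa}Z_{ab}T_{bb}.\tag{7}$$

Using $2\chi_e\chi_f=\chi_e^2+\chi_f^2-(\chi_e-\chi_f)^2$, we also have
$$\operatorname{tr}(U^\top KU)=\sum_e\chi_e^2\operatorname{tr}\big(Y_{ea}^\top(KY)_{ea}\big)-\sum_{\{e,f\}\in E(\Gamma)}(\chi_e-\chi_f)^2\operatorname{tr}(Y_{ea}^\top K_{ef}Y_{fa}).$$
The first sum is $O(\eta n)$. Each trace in the second has magnitude at most $\lambda\|T_{ea}\|_F\|T_{fa}\|_F+O(\eta n)$. The cutoff changes by $1$ across $ab$ and by at most $1/r$ across every other edge. Since $\Gamma$ is $r$-regular and $\sum_e\|T_{ea}\|_F^2\le w$,
$$\operatorname{tr}(U^\top KU)\le\lambda\Big(\sqrt w\,\|T_{ab}\|_F+\frac w{2r}\Big)+O(\eta n).\tag{8}$$
The same bound holds for $U'$.

As $K_0\succeq0$ and $\|Z_{ba}\|\le1$,
$$2\operatorname{tr}(U^\top K_0U'Z_{ba})\le\operatorname{tr}(U^\top K_0U)+\operatorname{tr}(U'^\top K_0U').$$
Replace $K_0$ by $K$, insert (7) and (8), and average over the edges. Since $\mathbb E_{ab}\|T_{ab}\|_F^2\le w/r$, we get
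$$\mathbb E_{ab}\operatorname{tr}(T_{aa}Z_{ab}T_{bb}Z_{ba})\le\frac{2w}{\sqrt r}+O(\eta n).\tag{9}$$

**Step 4: Conclusion.** Apply (4), (6) and (9) with $X_a=T_{aa}$. Since $\operatorname{tr}X/w=\operatorname{tr}T/n$,
$$\frac{\operatorname{tr}T}n\le\frac\alpha N+2\Delta\Big(\frac{14k^2}{\sqrt r}+4\delta\Big)+O(\eta)\le1-\frac\tau N+\frac\varepsilon2+O(\eta).\qquad∎$$

### C.2 Proof of Proposition 2

**Part 1.** Every cluster has at most $\Theta\le H/4$ states. The row and column sums of $A_0$ lie in $[1/2,1]$, so the entries of $f$ and $g$ lie in $[1/4,1]$. Also $\mathbf 1^\top f=\mathbf 1^\top g$. It follows that $A\mathbf 1=A^\top\mathbf 1=m/H$, and hence $F\mathbf 1=F^\top\mathbf 1=m$.

The matrix $D-A_0$ is entrywise nonnegative, so $\gamma F_{ij}\ge1/(32n)$. Thus $P$ is positive and doubly stochastic.

Complete the normalized cluster indicators to an orthonormal basis of $\mathbb R^S$, and call the added coordinates *internal*. We work in this basis, which leaves $J$ unchanged. Then
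$$P=D^{-1/2}FD^{-1/2}\oplus0,\qquad L=D^{-1/2}AD^{-1/2}\oplus I .$$
For $x\in\mathbb R^{2n}$ with mean $\bar x$,
$$\gamma\,x^\top(D-F)x=\frac\gamma2\sum_{i,j}F_{ij}(x_i-x_j)^2\ge\frac1{16}\|x-\bar x\mathbf 1\|^2 .$$
The skew-symmetric matrix $\gamma(F-F^\top)=A^\top-A$ annihilates $\mathbf 1$. Since $\|f-g\|=\beta\sqrt{2n}$, its norm is at most
$$\beta+\frac{2\|f\|\,\|f-g\|}{\mathbf 1^\top f}\le9\beta .$$
Hence $P$ is $72\beta$-reversible, which proves part 1.

**Removing the rank-one term.** Put $\bar D=D\oplus I$, $\bar A=A_0\oplus I$ and $L_0=\bar D^{-1/2}\bar A\bar D^{-1/2}$. The symmetric part of $\bar A$ is at least $I/2$, so that of $L_0$ is at least $I/H$.

Since $L-L_0$ has rank one, $\mathcal E_L(\Phi)-\mathcal E_{L_0}(\Phi)$ is a sum of two matrices of rank at most one. By Lemma 1, each has norm at most $2H$. Writing $J_0=\|\mathcal E_{L_0}(\Phi)\|_F^2$, we obtain
$$\big|\sqrt J-\sqrt{J_0}\big|\le4H\le\sqrt n.\tag{10}$$
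With $\Phi'=\bar D^{-1/2}\Phi$ and $E=\mathcal E_{\bar A}(\Phi')$, we have $\|E\|\le4$ and
$$J_0=\sum_{i,j}\bar D_{ii}\bar D_{jj}E_{ij}^2.\tag{11}$$

**Part 2.** Let $\mathcal I$ be the independent set from Lemma 2, and order the coordinates as large, small, internal. Choose $\Phi'$ so that its orthogonal complement is spanned by the internal coordinates and the vectors $(0,Re_i,0)$ for $i\in\mathcal I$. It has $2n-|\mathcal I|=(1+\tau/N)n$ features.

We have
$$A_0^{-1}\binom0{Re_i}=\binom{\beta e_i}{e_i},\qquad A_0^{-\top}\binom0{Re_i}=\binom0{e_i}.$$
The principal submatrix of $R$ on $\mathcal I$ is the identity, so Lemma 1 gives
$$E=\Bigg[\sum_{i\in\mathcal I}\binom{\beta e_i}{e_i}\binom0{e_i}^{\!\top}\Bigg]\oplus I .$$
Each $i$ contributes at most $2\Theta$ to (11), and the internal coordinates contribute at most $2n\Theta$ in total. Thus $J_0\le4n\Theta$, and (10) gives $J\le9n\Theta=b$.

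**Part 3.** Suppose that $J(\Phi)\le H^cb$. By (10), $J_0\le16H^cn\Theta$. The entries of $E$ whose weight in (11) is at least $t\Theta$ therefore have squared sum at most $\eta^2n$, where
$$\eta^2=16H^c/t .$$
Since $c=1/(4\ell)$, we have $\eta\to0$ as $\gamma\to1$. These entries include all those between two large clusters. They also include, in both directions, those between a large cluster and a small cluster on a strictly lower level.

*Constructing $\Pi$.* Group the small and internal coordinates together. Put $\bar R=R\oplus I$, and let $Q=[I\;\;0]$ select the small coordinates. Then
$$\bar A=\begin{pmatrix}I&-\beta Q\\0&\bar R\end{pmatrix},\qquad \bar A^{-1}=\begin{pmatrix}I&\beta Q\bar R^{-1}\\0&\bar R^{-1}\end{pmatrix}.$$
Define $X_\pm$ by
$$E=\begin{pmatrix}E_{11}&\beta X_-^\top\\-\beta X_+&E_{22}\end{pmatrix},$$
so that $\|X_\pm\|\le4/\beta$ and $E_{11}\approx0$.

The first block columns of $\bar A^{-1}-E$ and of its transpose lie in $\operatorname{span}(\Phi')$. They are
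$$V_+\approx\binom I{\beta X_+},\qquad V_-\approx\binom I{\beta(\bar R^{-1}Q^\top-X_-)}.$$
By Lemma 1, the first block columns of $\bar AE$ and $\bar A^\top E^\top$ are orthogonal to $\operatorname{span}(\Phi')$. They are
$$W_+\approx\binom{\beta^2QX_+}{-\beta\bar RX_+},\qquad W_-\approx\binom0{\beta\bar RX_-}.$$
The equations $V_+^\top W_+=V_-^\top W_-=V_+^\top W_-=0$ give
$$QX_+\approx X_+^\top\bar RX_+,\qquad QX_-\approx X_-^\top\bar RX_-,\qquad X_+^\top\bar RX_-\approx0 .$$
For $X=X_++X_-$, it follows that
$$QX\approx X^\top\bar RX=(QX)^\top R\,(QX)+K_0,\tag{12}$$
where $K_0=X^\top(I-Q^\top Q)X\succeq0$.

The entry $(QX)_{ij}$ is $\beta^{-1}$ times the difference of the two entries of $E$ linking small cluster $i$ and large cluster $j$. Hence the level blocks of $QX$ above the diagonal are $\approx0$. By (12), $QX$ is approximately symmetric, so the blocks below the diagonal are also $\approx0$. Let $\Pi$ be the symmetric part of the block diagonal of $QX$. Then
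$$\|\Pi\|\le8/\beta,\qquad \Pi\approx QX,\qquad \Pi-\Pi R\Pi\approx K_0 .$$

*Counting features.* Let $\Phi$ have $d'$ features. The $2n$ columns of
$$\big[\,V_+,\;\;\beta^{-1}(V_--V_+)R\,\big]$$
lie in $\operatorname{span}(\Phi')$, so this matrix has a kernel of dimension at least $2n-d'$. Its first $2n$ rows are
$$\approx\begin{pmatrix}I&0\\\beta QX_+&I-\Pi R\end{pmatrix}.$$
Let the columns of $\binom{N_1}{N_2}$ be an orthonormal basis of the kernel. The first block row gives $N_1\approx0$, and the second then gives $(I-\Pi R)N_2\approx0$. Thus $T=N_2N_2^\top$ satisfies
$$0\preceq T\preceq I,\qquad \Pi RT\approx T,\qquad \operatorname{tr}T\ge2n-d'-O(\eta^2n).$$
Lemma 2, applied with a constant multiple of $\eta$, now yields
$$d'\ge\Big(1+\frac\tau N-\frac\varepsilon2-O(\eta)\Big)n .$$
The implied constant does not depend on $\mathcal G$ or $\gamma$. Choosing $\gamma_0$ so that the $O(\eta)$ term is at most $\varepsilon/2$ for all $\gamma>\gamma_0$ proves part 3. ∎
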